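\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\SD}{\ensuremath{\mathit{SD}}}
\newcommand{\DL}{\ensuremath{\mathit{DL}}}
\newcommand{\PS}{\ensuremath{\mathit{PS}}}
\newcommand{\RP}{\ensuremath{\mathit{RP}}}
\newcommand{\OPS}{\ensuremath{\mathit{OPS}}}
\newcommand{\MPS}{\ensuremath{\mathit{MPS}}}
\newcommand{\PPS}{\ensuremath{\mathit{PPS}_{\varepsilon}}}

\title{Envy-free and lexicographically strategyproof assignment\\ with multi-unit demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random assignment when $n$ agents with strict preferences each receive $c$ of $nc$ objects. For $c=1$, the probabilistic serial rule is efficient, envy-free with respect to stochastic dominance (\SD), and lexicographically strategyproof. We prove that for every $c\ge 2$ and $n\ge 3$ no rule has these properties, even if efficiency is only required ex post. For $c\ge2$ and $n=2$, random priority is the only such rule. The impossibility extends to weak \SD-strategyproofness for weakly invariant rules, which answers a question of Aziz (2014) for this class. Without invariance we prove a weaker statement: for $n,c\ge2$, an ex post efficient, \SD{} envy-free and weakly \SD-strategyproof rule must sometimes be more than $1/4$ away from every \SD-efficient assignment.
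On the positive side, for all $n$ and $c$ we construct a polynomial-time rule that is \SD{} envy-free, lexicographically strategyproof, unanimous, and arbitrarily close to the \SD-efficient probabilistic serial rule. The first three properties had been claimed for multi-unit-eating probabilistic serial. We show that this rule is not even weakly \SD-strategyproof.
\end{abstract}

\section{Introduction}

In an assignment problem, agents rank objects and a rule distributes the objects without using money. When agents want the same objects, the rule has to randomize in order to treat them alike. We consider the case of \emph{multi-unit demands}, in which each of $n$ agents is to receive $c$ objects, as when courses are given to students or papers to referees.

Random allocations are usually compared by \emph{stochastic dominance (\SD)}, which is incomplete, or by the \emph{downward lexicographic (\DL)} order, which completes it. For $c=1$ the trade-offs between efficiency, fairness and incentives are well understood. \citet{Nest17} showed that ex post efficiency, \SD{} envy-freeness and \SD-strategyproofness are incompatible for three or more agents, and \citet{BaEh23} weakened ex post efficiency to unanimity. The conflict disappears if the incentive requirement is relaxed. The \emph{probabilistic serial (\PS)} rule of \citet{BoMo01} is \SD-efficient, \SD{} envy-free and weakly \SD-strategyproof. It is even \DL-strategyproof \citep{ScVa15}.

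For $c\ge 2$, the direct extension of \PS, in which agents eat one object at a time (\OPS), can be manipulated. An agent can postpone an object that she will obtain anyway and start on a contested one. \citet{Koji09} proved that no rule is \SD-efficient, \SD{} envy-free and weakly \SD-strategyproof. \citet{Aziz14} and \citet{AzKa17} obtained the same conclusion with anonymity and neutrality in place of envy-freeness. These theorems rest on \SD-efficiency, and already apply to two agents. In that case they fail for ex post efficiency, because \emph{random priority (\RP)} is then envy-free.

\citet{Aziz14} therefore asked how much efficiency can be kept along with envy-freeness and weak strategyproofness. He proposed \emph{multi-unit-eating \PS{} (\MPS)}, a rule going back to \citet{ChKo10}, and stated that it is \SD{} envy-free, \DL-strategyproof and unanimous. He showed that it is not ex post efficient, and left open whether any rule combines ex post efficiency, \SD{} envy-freeness and weak \SD-strategyproofness.

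Two other lines of work are related. Invariance axioms, which limit the influence of the lower part of a ranking, have been used to characterize \PS{} \citep{BoHe12,HHKKU14,Heo14}. We use the \emph{weak invariance} of \citet{HHKKU14}, called upper invariance by \citet{MeSe21}. For deterministic rules with multi-unit demands, strategyproofness together with efficiency and further axioms leads to sequential or serial dictatorships \citep{Hatf09,HoLa15}.

\paragraph{Contributions}
We first prove that for all $n\ge3$ and $c\ge2$ there is no ex post efficient, \SD{} envy-free, weakly \SD-strategyproof and weakly invariant rule (Theorem~\ref{th:main}). Weak invariance is satisfied by the uniform rule, \RP, \OPS, and every \DL-strategyproof rule. The argument has two parts. The axioms force a rule to give a contested bundle, as a whole, to one of two agents chosen by a fair coin. They then make contradictory demands on the competition between the loser and a third agent.

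This leads to a complete description of the \DL-strategyproof, \SD{} envy-free and ex post efficient rules for $c\ge2$. For two agents there is exactly one, namely \RP, and for more agents there is none (Theorem~\ref{th:dl}). So the relaxation of strategyproofness that escapes Nesterov's theorem for single-unit demands no longer does so when agents receive two or more objects.

We do not settle Aziz's question for rules that violate weak invariance. For these we show that a solution cannot be a small perturbation of an \SD-efficient rule (Theorem~\ref{th:far}), which is a robust form of Kojima's theorem.

We then ask what can be achieved. We show that \MPS{} is neither \DL-strategyproof nor weakly \SD-strategyproof (Proposition~\ref{prop:mps}). This contradicts Proposition~2 and Theorem~3 of \citet{Aziz14}, and reopens the question whether even unanimity is attainable. We prove that it is. For all $n$ and $c$ and every $\varepsilon\in(0,1]$, we construct an \SD{} envy-free, \DL-strategyproof and unanimous rule that follows \OPS{} with probability $1-\varepsilon$ (Theorem~\ref{th:pps}). Table~\ref{tab} in the last section compares the rules.

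\section{Preliminaries}

\paragraph{Random assignment problem}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $O$ of $m=nc$ objects. Each agent $i$ has a strict ranking $\succ_i$ of $O$, written as a list from best to worst. A \emph{profile} $R$ consists of one ranking per agent. A \emph{prefix} of $\succ_i$ is the set of the $k$ best objects for some $k$. The prefix of size $c$ is the \emph{top set} $T_i$. When a set appears in a list, its members appear consecutively in a fixed order. Dots stand for the remaining objects in any fixed order.

A \emph{random assignment} is a nonnegative matrix $p=(p_i(o))$ whose columns sum to $1$ and whose rows sum to $c$. Row $p_i$ is the \emph{allocation} of agent $i$, and $p_i(S)=\sum_{o\in S}p_i(o)$. An assignment is \emph{discrete} if its entries are $0$ or $1$. Every random assignment is a convex combination of discrete ones. A \emph{rule} $f$ maps profiles to random assignments. It is \emph{anonymous} and \emph{neutral} if it commutes with renamings of agents and of objects, respectively.

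We write $p_i\succsim_i^{\SD}q_i$ if $p_i(U)\ge q_i(U)$ for every prefix $U$ of $\succ_i$. We write $p_i\succsim_i^{\DL}q_i$ if $p_i=q_i$, or if $p_i(o)>q_i(o)$ for the best object $o$ on which they differ. The first relation implies the second.

Under \RP, the agents are ordered uniformly at random and each takes her $c$ best remaining objects. Under \OPS, each agent eats her best available object at unit speed during the time interval $[0,c]$, and the amounts eaten form her allocation. The rule \RP{} is \SD-strategyproof and ex post efficient, and \OPS{} is \SD-efficient and \SD{} envy-free \citep{Koji09}. These properties are defined next.

\paragraph{Envy-freeness}
An assignment $p$ is \emph{\SD{} envy-free} if $p_i\succsim_i^{\SD}p_j$ for all $i,j$. Our negative results need only the following consequence. We call $p$ \emph{prefix-symmetric} if $p_i(U)=p_j(U)$ whenever $U$ is a prefix of both $\succ_i$ and $\succ_j$. A rule has a property of assignments if all the assignments it returns have it.

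\paragraph{Economic efficiency}
An assignment $p$ is \emph{\SD-efficient} if there is no assignment $q\ne p$ with $q_i\succsim_i^{\SD}p_i$ for all $i$. It is \emph{ex post efficient} if it is a convex combination of \SD-efficient discrete assignments. In that case we fix one such lottery, and call the discrete assignments in its support \emph{outcomes}. A profile is \emph{perfect} if the top sets are pairwise disjoint. A rule is \emph{unanimous} if at every perfect profile each agent gets her top set. \SD-efficiency implies ex post efficiency, which implies unanimity.

A \emph{picking sequence} is a sequence of agents in which everyone has $c$ turns. At each turn the agent takes her best remaining object. The following facts are standard; see \citet{BrKi05} for the second.

\begin{lemma}\label{lem:pick}
An \SD-efficient discrete assignment admits no \emph{swap}, that is, no two agents each hold an object that they would like to exchange for the other's. Moreover, it is produced by some picking sequence.
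\end{lemma}
\begin{proof}
A swap would be an \SD-improvement. For the second claim, suppose that some objects have already been picked by their owners. If some agent owns her best unpicked object, let her pick next. Otherwise, let each owner of an unpicked object point to the owner of her best unpicked object. There is a cycle, and trading along it is an \SD-improvement.
\end{proof}

\paragraph{Strategyproofness}
Let $p_i$ be the allocation of agent $i$ when she reports her true ranking $\succ_i$. Let $p'_i$ be her allocation when she reports $\succ'_i$ and the other reports are unchanged. A rule is
\begin{itemize}
\item \emph{\SD-strategyproof} if always $p_i\succsim_i^{\SD}p_i'$;
\item \emph{\DL-strategyproof} if always $p_i\succsim_i^{\DL}p_i'$;
\item \emph{weakly \SD-strategyproof} if $p_i'\succsim_i^{\SD}p_i$ always implies $p_i'=p_i$;
\item \emph{weakly invariant} if, whenever $\succ_i$ and $\succ_i'$ agree in their first $k$ positions, $p_i$ and $p_i'$ agree on the objects in these positions.
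\end{itemize}
Each of the first three properties implies the next one among them.

\begin{lemma}\label{lem:dl}
A \DL-strategyproof rule is weakly invariant. Moreover, under such a rule, if $p_i$ and $p_i'$ agree on a set $E$, and $\succ_i$ and $\succ_i'$ order $O\setminus E$ in the same way, then $p_i=p_i'$.
\end{lemma}
\begin{proof}
If either claim failed, the best object on which $p_i$ and $p'_i$ differ would be the same for $\succ_i$ and $\succ_i'$. An agent whose true ranking yields less of this object would gain by reporting the other ranking.
\end{proof}

\section{Impossibilities}

We start from profiles in which only agents $1$ and $2$ compete.

\begin{lemma}\label{lem:contest}
Let $O$ be partitioned into sets $E_1,\dots,E_n,B,Z$ with $|B|=|Z|$. Suppose that $T_j=E_j$ for $j\ge3$, and that each agent $i\in\{1,2\}$ has $T_i=E_i\cup B$ and lists $Z$ directly after $T_i$. Then every \SD-efficient discrete assignment gives $E_j$ to agent $j$, for all $j\in N$.
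\end{lemma}
\begin{proof}
Call $E_i\cup B\cup Z$ the region of agent $i\in\{1,2\}$, and $E_j$ the region of agent $j\ge3$. It suffices to show that in a picking sequence nobody picks outside her region. Consider the first such pick. It is not made by an agent $j\ge3$, so suppose it is made by agent $1$. Her region is exhausted, and she holds at most $c-1$ objects, including all of $E_1$. Hence she holds fewer than $|B|$ objects of $B\cup Z$, and agent $2$ holds more than $|B|$ of them. So agent $2$ has picked from $Z$, and therefore also holds all of $E_2$. This gives her more than $c$ objects, a contradiction.
\end{proof}

The next lemma shows that the axioms can force a rule to behave like \RP.

\begin{lemma}\label{lem:coin}
Let $f$ be ex post efficient, prefix-symmetric, weakly \SD-strategyproof and weakly invariant. Let $R$ be a profile in which agents $1$ and $2$ have the same top set $B$ and rank it in opposite orders, and in which $B,T_3,\dots,T_n$ are pairwise disjoint. Then at $R$, each of agents $1$ and $2$ receives the whole of $B$ with probability $1/2$.
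\end{lemma}
\begin{proof}
Let $b$ be the object of $B$ that is last for agent $1$ and first for agent $2$. Let $A=B\setminus\{b\}$, ordered as in agent $1$'s list. Write the $c$ objects that lie in no top set as $P\cup\{z\}$. Keep the rankings of agents $j\ge3$ fixed, and consider
\[
\succ_1^0:\ b,A,z,\dots\qquad\quad \succ_1^1:\ A,b,z,\dots\qquad\quad \succ_2^0:\ b,P,z,\dots
\]
By Lemma~\ref{lem:contest}, at both $(\succ_1^0,\succ_2^0)$ and $(\succ_1^1,\succ_2^0)$, agent $1$ receives $A$, agent $2$ receives $P$, and each receives one of $b$ and $z$. At the first profile, prefix symmetry gives each of them $b$ with probability $1/2$. At the second profile, agent $1$ must then get $b$ with probability at least $1/2$, since otherwise reporting $\succ_1^0$ would be an \SD-improvement.

Now give agent $1$ her ranking in $R$. By weak invariance her share of $b$ does not change, so agent $2$'s share is at most $1/2$. Then give agent $2$ her ranking in $R$. By weak invariance her share of $b$ remains at most $1/2$.

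In any picking sequence at $R$, all agents stay within their top sets until $B$ is exhausted. So only agents $1$ and $2$ receive objects of $B$, and agent $1$ holds $b$ with probability at least $1/2$. Whenever she holds $b$ she holds all of $B$, as otherwise there is a swap with agent $2$. By prefix symmetry she receives $c/2$ objects of $B$ in expectation. Hence she receives all of $B$ with probability exactly $1/2$, and none of $B$ otherwise.
\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge3$ and $c\ge2$. No rule is ex post efficient, \SD{} envy-free, weakly \SD-strategyproof and weakly invariant. This remains true if \SD{} envy-freeness is weakened to prefix symmetry.
\end{theorem}
\begin{proof}
Suppose that $f$ is such a rule. Take three disjoint sets $B$, $H=H'\cup\{u\}$ and $Z=Z'\cup\{z\}$ of $c$ objects each, where $|H'|=|Z'|=c-1$. Let $\overline B$ denote $B$ in reverse order. Consider the rankings
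\[
\begin{array}{ll@{\qquad\qquad}ll}
\succ_1: & B,\,u,\,H',\,Z',\,z,\dots & \succ_2: & \overline B,\,Z',\,u,\,H',\,z,\dots\\[2pt]
\succ_3: & H',\,u,\,B,\,Z',\,z,\dots & \succ_2': & \overline B,\,Z',\,u,\,z,\,H',\dots\\[2pt]
\succ_3': & H',\,u,\,B,\,z,\,Z',\dots & \succ_2'': & \overline B,\,u,\,Z',\,z,\,H',\dots
\end{array}
\]
and the profiles
\[
R^1=(\succ_1,\succ_2,\succ_3),\quad R^2=(\succ_1,\succ_2,\succ_3'),\quad R^3=(\succ_1,\succ_2',\succ_3'),\quad R^4=(\succ_1,\succ_2'',\succ_3').
\]
The agents $j\ge4$, if there are any, have fixed rankings whose top sets partition the other objects. In every picking sequence they receive their top sets, and agents $1$, $2$ and $3$ divide $B\cup H\cup Z$.

Lemma~\ref{lem:coin} applies to all four profiles. In every outcome, one of agents $1$ and $2$ \emph{wins} $B$, and the other \emph{loses} and divides $H\cup Z$ with agent $3$. Each loses with probability $1/2$.

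Let $x_k$ and $y_k$ be the expected numbers of objects of $H$ that agents $1$ and $2$ receive at $R^k$. The set $B\cup H$ is a prefix for agents $1$ and $3$, so $c/2+x_k=c-x_k-y_k$. That is,
\begin{equation}\label{eq:key}
2x_k+y_k=c/2\qquad(k=1,2,3,4).
\end{equation}

\emph{Step 1: $y_1=1/6$.} At $R^1$, the set $B\cup H\cup Z'$ is a prefix for all three agents. So each of them gets $z$ with probability $1/3$. When agent $2$ loses, she holds all of $Z'$. Otherwise she would hold at least two objects outside $Z'$, hence an object of $H$, and could swap it with agent $3$ for an object of $Z'$. Her one further object is $z$ or belongs to $H$. Thus $y_1=1/2-1/3=1/6$.

\emph{Step 2: $y_2=1/6$.} By weak invariance, agent $3$ has the same shares of $H$ at $R^1$ and $R^2$. So $x_2+y_2=x_1+y_1$, and \eqref{eq:key} gives $y_2=y_1$.

\emph{Step 3: $y_4\le y_3\le1/6$.} Consider an outcome at $R^3$ or $R^4$ in which agent $2$ loses. She holds no object of $H'$, for then agent $3$ would hold an object of $Z$ and there would be a swap. So she holds $c$ of the $c+1$ objects in $Z\cup\{u\}$. The missing object is not in $Z'$, for then she could obtain it from agent $3$ by a swap for $z$. Hence she holds $Z'$ and one of $u$ and $z$.

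It follows that at $R^k$, $k\in\{3,4\}$, agent $2$ gets half of each object in $B\cup Z'$, a share $y_k$ of $u$, and a share $1/2-y_k$ of $z$. By weak invariance, $y_3$ equals her share of $u$ at $R^2$, which is at most $y_2=1/6$. If $y_4>y_3$, then reporting $\succ_2''$ at $R^3$ would be an \SD-improvement.

\emph{Step 4: $x_4\le c\,y_4$.} At $R^4$, both $B$ and $B\cup\{u\}$ are prefixes for agents $1$ and $2$. So agent $1$ also gets $u$ with probability $y_4$. If she holds an object of $H'$, then she has lost, and she also holds $u$, since otherwise there is a swap with agent $3$. So she gets each object of $H$ with probability at most $y_4$.

Combining \eqref{eq:key} with Steps 3 and 4,
\[
\frac c2=2x_4+y_4\le(2c+1)\,y_4\le\frac{2c+1}{6}.
\]
This means $c\le1$, a contradiction.
\end{proof}

For \DL-strategyproofness no invariance assumption is needed, and we can describe all the rules.

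\begin{theorem}\label{th:dl}
Let $c\ge2$. If $n\ge3$, no rule is ex post efficient, \SD{} envy-free and \DL-strategyproof. If $n=2$, then \RP{} is the only such rule.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{th:main} and Lemma~\ref{lem:dl}.

Let $n=2$. The rule \RP{} gives $T_1\setminus T_2$ to agent $1$ and $T_2\setminus T_1$ to agent $2$, and it divides every other object equally. Every prefix of agent $i$ contains $T_i$ or is contained in it, so this assignment is \SD{} envy-free. Now let $f$ be any rule with the three properties, and fix a profile. With two agents, either agent's share of an object determines the other's.

\emph{Each $o\in T_1\cap T_2$ is divided equally.} Let $V_i$ be the prefix of agent $i$ that ends with $o$, and let $B=V_1\cap V_2$. Choose disjoint sets $E_i\supseteq V_i\setminus B$ of size $c-|B|$ in $O\setminus B$. Let $Z$ consist of the remaining $|B|$ objects. Let each agent $i$ keep $V_i$ in its order, and then list the rest of $E_i$, then $Z$, then $E_{3-i}$. By weak invariance the division of $o$ is unchanged.

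By Lemma~\ref{lem:contest}, each agent $i$ now receives all of $E_i$, however the two agents order their top sets. By Lemma~\ref{lem:dl}, the agents can therefore, one after the other, move $E_i$ to the end of their top sets without changing the assignment. After this, both $B$ and $B\setminus\{o\}$ are common prefixes, so $o$ is divided equally.

\emph{Agent $1$ receives all of $T_1\setminus T_2$.} Suppose that she moves these objects to the front of her list. In a picking sequence, agent $2$ leaves $T_2$ only after agent $1$ has picked from $T_2$, and by then agent $1$ has taken all of $T_1\setminus T_2$. By the previous claim she still gets half of each object in $T_1\cap T_2$. So this report gives her at least as much of every object in $T_1$ as the truth does. By \DL-strategyproofness the shares must be equal. The same holds for agent $2$.

\emph{The objects outside $T_1\cup T_2$ are divided equally.} We have shown that an agent's shares of her top set do not depend on how she orders it. By Lemma~\ref{lem:dl}, neither does the assignment. So we may assume that $B=T_1\cap T_2$ is nonempty and ranked in opposite orders. As there is no swap, agent $1$ holds all of $B$ whenever she holds her worst object of $B$. Each object of $B$ is divided equally, so she holds all of $B$ with probability $1/2$ and none of it otherwise. There are exactly $|B|$ objects outside $T_1\cup T_2$. She holds none of them in the first case and all of them in the second.
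\end{proof}

A part of Lemma~\ref{lem:coin} survives without any invariance assumption.

\begin{theorem}\label{th:far}
Let $n\ge2$ and $c\ge2$, and let $f$ be ex post efficient, prefix-symmetric and weakly \SD-strategyproof. Then there is a profile $R$ at which every \SD-efficient assignment differs from $f(R)$ by more than $1/4$ in some entry.
\end{theorem}
\begin{proof}
Fix rankings with disjoint top sets for the agents $j\ge3$. Write the other $2c$ objects as $A\cup P\cup\{a,b,y,z\}$ with $|A|=|P|=c-2$. Consider
\[
\begin{array}{ll@{\qquad\qquad}ll}
\succ_1^0: & b,a,A,z,y,\dots & \succ_2^0: & b,P,y,z,\dots\\[2pt]
\succ_1: & a,b,A,z,y,\dots & \succ_2: & b,P,y,a,z,\dots\\[2pt]
&& \succ_2': & b,a,P,y,z,\dots
\end{array}
\]
As in the first paragraph of the proof of Lemma~\ref{lem:coin}, at $(\succ_1,\succ_2^0)$ agent $2$ receives $P\cup\{y\}$ and one of $b$ and $z$, and her share of $b$ is at most $1/2$.

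In a picking sequence at this profile, agent $2$ moves past $y$ only if agent $1$ has taken $b$, and then $a$ is gone as well. So every picking sequence has the same result at $(\succ_1,\succ_2)$. Let $\alpha$ be agent $2$'s share of $b$ there. Weak \SD-strategyproofness, with true ranking $\succ_2^0$, gives $\alpha\le1/2$.

Let $R=(\succ_1,\succ_2')$. By Lemma~\ref{lem:contest}, agent $1$ receives $A$, agent $2$ receives $P$, and each receives two of $a,b,y,z$. As there is no swap, agent $1$'s pair is $\{a,b\}$, $\{a,z\}$ or $\{y,z\}$. By prefix symmetry on $\{a,b\}$, the first and the last pair have the same probability $\mu$. Agent $2$'s shares of $(b,y,a,z)$ are therefore
\[
(\alpha,\,1,\,0,\,1-\alpha)\ \text{ when she reports }\succ_2,\qquad (1-\mu,\,1-\mu,\,\mu,\,\mu)\ \text{ when she reports }\succ_2'.
\]
If $\mu\le1/4$, the second allocation is an \SD-improvement for true ranking $\succ_2$. Hence $\mu>1/4$.

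At $R$, agent $1$ gets a share $\mu$ of $b$ and agent $2$ gets a share $\mu$ of $a$. In an \SD-efficient assignment one of these two shares is zero, since the agents would otherwise gain by trading them.
\end{proof}

None of the first three axioms in Theorem~\ref{th:main} can be dropped. The uniform rule, which divides every object equally, fails only ex post efficiency. The rule \RP{} fails only envy-freeness. The rule \OPS{} fails only weak \SD-strategyproofness; its weak invariance is part of Lemma~\ref{lem:ops} below.

\section{Perturbed \PS}

We now replace ex post efficiency by unanimity. The existing candidate is \MPS, in which each agent eats each of her $c$ best available objects at unit speed, or all available objects if fewer than $c$ are left.

\begin{proposition}\label{prop:mps}
For $n=2$ and $c=2$, \MPS{} is neither weakly invariant nor \DL-strategyproof. For $n=2$ and $c=5$, it is not weakly \SD-strategyproof.
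\end{proposition}
\begin{proof}
Let the rankings be $o_1,o_2,o_3,o_4$ and $o_3,o_2,o_4,o_1$. The objects $o_2$, $o_3$ and $o_1$ run out at times $1/2$, $3/4$ and $7/8$, so agent $1$ gets $7/8$ of $o_1$. If she reports $o_1,o_4,\dots$, the profile is perfect and she gets all of $o_1$.

For the second claim, let
\begin{align*}
1:&\quad a_1,a_2,a_3,a_4,b,z,e_1,e_2,e_3,e_4\\
2:&\quad b,e_1,e_2,e_3,e_4,a_1,a_2,a_3,a_4,z.
\end{align*}
Object $b$ runs out at time $1/2$. Agents $1$ and $2$ then start on $z$ and $a_1$, and $a_1$ runs out at time $3/4$. They then start on $e_1$ and $a_2$, which both run out at time $7/8$. Agent $2$ then starts on $a_3$ and $a_4$, which run out at time $15/16$. So agent $1$'s shares of $a_1,a_2,a_3,a_4,b$ are
\[
3/4,\quad 7/8,\quad 15/16,\quad 15/16,\quad 1/2,
\]
and their sum is $4$. If she exchanges $b$ and $z$ in her list, the profile is perfect and she receives $\{a_1,a_2,a_3,a_4,z\}$. This is an \SD-improvement.
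\end{proof}

The proof of strategyproofness in \citet{Aziz14} assumes that a deviation leaves the shares of better objects unchanged. Under \MPS, these objects may still be being eaten when the deviation occurs.

We instead mix \OPS{} with a rule $g$ that penalizes the postponement of an object. Mixing rules to improve incentives is the idea of hybrid mechanisms \citep{MeSe13}, and our use of rank scores is in the spirit of the point voting schemes of \citet{Barb79}. The difficulty is that the penalty must vanish at perfect profiles. By weak invariance, it must then also vanish on every object that an agent could secure by completing her list to a perfect profile.

At a perfect profile, $g$ gives each agent her top set. At any other profile it is defined in two stages.

\paragraph{Scores}
Call a profile \emph{$r$-disjoint} if the agents' prefixes of size $r$ are pairwise disjoint. Let $t\le c-1$ be the largest such $r$. For $r=0,\dots,c$ we define an assignment $h^r$ of \emph{depth} $d=\min(r,t)$. Each agent receives her $d$ best objects. The other objects are \emph{open}.

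Let $L_r=c-r$ for $r<c$, and let $L_c=m$. If an open object $o$ is $k$th in agent $i$'s ranking of the open objects, its \emph{score} is $\beta_i(o)=\max(L_r+1-k,0)$. Put
\[
h^r_i(o)=\frac1n+\kappa\Big(\beta_i(o)-\frac1n\sum_{j\in N}\beta_j(o)\Big),\qquad \kappa=\frac1{2nm}.
\]
All agents have the same total score, so $h^r$ is a random assignment. Its entries for open objects lie between $1/(2n)$ and $3/(2n)\le3/4$.

Let $h=\sum_{r=0}^cw_rh^r$, where the weights sum to $1$ and $w_r$ is proportional to $(9m^2)^r$. With $W_s=w_0+\dots+w_{s-1}$, we have
\begin{equation}\label{eq:w}
w_s>8m^2W_s.
\end{equation}

\paragraph{Refunds}
Agent $i$ is \emph{pivotal} if the top sets of the other agents are pairwise disjoint. If she is pivotal, her \emph{safe set} $S_i$ is her longest prefix that meets none of these top sets. Otherwise $S_i=\emptyset$. Let $s_i=|S_i|$, and note that $s_i\le t$. Since the profile is not perfect, some two top sets meet, and no agent other than their owners is pivotal. So at most two agents are pivotal.

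Let $a$ be the $q$th object of agent $i$, with $q\le s_i$. In $h^r$ with $r\ge q$, agent $i$ receives all of $a$. For $r<q$, each agent $j\ne i$ gives her $c-r$ positive scores to objects of $T_j$, so $\beta_j(a)=0$, while $\beta_i(a)=c+1-q$. Hence in $h$ every agent $j\ne i$ receives the same share
\[
\gamma_q=W_q\big(1-\kappa(c+1-q)\big)/n>0
\]
of $a$. Put $\Gamma_s=\gamma_1+\dots+\gamma_s$, so that $\Gamma_s\le cW_s/n$.

Let $\ell_j$ be the $c$th object of agent $j$. For each $i$ with $s_i\ge1$, define vectors $v_j\in\mathbb R^O$ as follows. The vector $v_i$ has entry $\gamma_q$ at the $q$th object of $i$, for $q\le s_i$. For $j\ne i$, the vector $v_j$ has entry $\Gamma_{s_i}$ at $\ell_j$. All other entries are zero. The \emph{refund} $D^i$ is the matrix with rows
\[
D^i_j=n\,v_j-\sum_{l\in N}v_l .
\]
Set $D^i=0$ if $s_i=0$. The refund returns $S_i$ to agent $i$ and compensates each other agent on the last object of her top set. Finally, \emph{perturbed \PS} is the rule
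\[
\PPS=(1-\varepsilon)\,\OPS+\varepsilon\,g,\qquad\text{where}\quad g=h+\sum_{i\in N}D^i .
\]

\begin{theorem}\label{th:pps}
For all $n\ge2$, $c\ge1$ and $\varepsilon\in(0,1]$, the rule \PPS{} is anonymous, neutral, unanimous, \SD{} envy-free and \DL-strategyproof. It differs from the \SD-efficient rule \OPS{} by at most $\varepsilon$ in every entry. For rational $\varepsilon$ it can be computed in polynomial time.
\end{theorem}

Anonymity, neutrality and the running time are clear from the definition. The other claims are proved in the following three propositions.

\subsection{Feasibility and efficiency}

\begin{proposition}\label{prop:feas}
At a profile that is not perfect, $g$ is a random assignment. It gives each $S_i$ entirely to agent $i$, and it gives every agent a positive share of every object outside the safe sets. The rule \PPS{} is unanimous and within $\varepsilon$ of \OPS.
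\end{proposition}
\begin{proof}
The vectors $v_j$ of a refund have equal totals, so its rows and columns sum to zero. The safe sets are pairwise disjoint and contain no $\ell_j$. Thus only $D^i$ changes the columns of $S_i$, and there it removes exactly the shares of the agents $j\ne i$.

The other negative entries of $D^i$ equal $-\Gamma_s$, where $s=s_i$, and they lie in the columns $\ell_j$ with $j\ne i$. These objects are open in $h^s$. By \eqref{eq:w}, every entry of $h$ in such a column is at least $w_s/(2n)>4\Gamma_s$. There are at most two nonzero refunds, so these entries remain positive. All entries of $h$ are positive because those of $h^0$ are.

The last claim follows since $g$ and \OPS{} are both unanimous and have entries in $[0,1]$.
\end{proof}

In particular, \PPS{} can be implemented so that the discrete assignment drawn is \SD-efficient with probability at least $1-\varepsilon$.

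\subsection{Fairness}

\begin{proposition}
The rule \PPS{} is \SD{} envy-free.
\end{proposition}
\begin{proof}
At perfect profiles this is clear. At other profiles, let $U$ be a prefix of agent $j$, and let $l$ be another agent. We show that row $j$ has at least as large a sum over $U$ as row $l$ in each $h^r$ and each $D^i$. Since \OPS{} is \SD{} envy-free, this suffices.

Consider $h^r$, of depth $d$. If $|U|\le d$, agent $j$ receives all of $U$. Otherwise she receives $d$ non-open objects of $U$, and agent $l$ receives at most $d$. The open objects in $U$ are $j$'s best open objects, so their total score for $j$ is at least their total score for $l$.

For a refund, $D^i_j(U)-D^i_l(U)=n\,(v_j(U)-v_l(U))$. Agent $j$ ranks the whole support of $v_j$ above the whole support of $v_l$. For $j=i$ this is because $\ell_l\notin S_i$. For $j\ne i$ it is because the support of $v_l$ lies outside $T_j$. The two vectors have equal totals, so $v_j(U)\ge v_l(U)$.
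\end{proof}

\subsection{Strategyproofness}

We need a monotonicity property of \OPS. Its proof adapts an argument of \citet{BoMo01}.

\begin{lemma}\label{lem:ops}
Suppose that $\succ_k$ and $\succ_k'$ start with the same ordered list $V$, and that $o$ comes next in $\succ_k$. Under \OPS, agent $k$ has the same shares of $V$ with both reports, and she has at least as much of $o$ with $\succ_k$ as with $\succ'_k$.
\end{lemma}
\begin{proof}
The two runs coincide until the time $\tau_0$ at which $V$ is exhausted. This proves the first claim. Assume that $o$ is still available at $\tau_0$, as otherwise there is nothing more to prove. Let $o$ run out at time $\tau$ in the first run and at time $\tau'$ in the second.

We claim that during $[\tau_0,\min(\tau,\tau'))$, no object other than $o$ has more supply left in the second run than in the first. While this holds, the objects available in the second run are a subset of those available in the first. So if an agent $j\ne k$ eats an object in the first run, and that object is available in the second run, then she eats it there too. Agent $k$ eats only $o$ in the first run. Hence every object other than $o$ that is available in the second run is eaten at least as fast there. The claim follows by induction over the finitely many phases of the two runs.

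In particular, during this interval the other agents eat at least as much of $o$ in the second run as in the first. If $\tau<\tau'$, this leaves agent $k$ no more of $o$ in the second run. If $\tau'\le\tau$, she gets at most $\tau'-\tau_0$ in the second run and $\tau-\tau_0$ in the first.
\end{proof}

\begin{proposition}
The rule \PPS{} is \DL-strategyproof.
\end{proposition}
\begin{proof}
Let agent $k$ have true ranking $\succ_k$ and report $\succ_k'$. Primes refer to the manipulated profile. Whether $k$ is pivotal does not depend on her report.

If the true profile is perfect, she receives her best bundle. Suppose that only the manipulated profile is perfect. Then $k$ is pivotal, and the misreport gives her the objects in no other agent's top set. The truth gives her all of $S_k$ under both \OPS{} and $g$. Her next object lies in $T_k$ and in another agent's top set. So it is in no safe set, and by Proposition~\ref{prop:feas} the truth gives her a positive share of it, while the misreport gives her none. Hence the truth is \DL-better. From now on, neither profile is perfect.

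Permuting $S_k'$ within $\succ_k'$ does not change the assignment. Indeed, it changes neither $t'$, nor the safe sets, nor the objects $\ell'_j$, nor the result of \OPS. In each $h'^{\,r}$ and each refund it affects only the columns of $S_k'$, and $g'$ gives these objects entirely to $k$. Choose the permutation for which $\succ_k'$ agrees with $\succ_k$ on the longest initial segment $V$. We may assume that the two rankings still differ. Let $\rho=|V|+1$, and let $o$ be the $\rho$th object of $\succ_k$. By the choice of the permutation, $o\notin S_k'$.

\medskip\noindent\emph{Case 1: $\rho\le c$.}
By Lemma~\ref{lem:ops}, it suffices to show that $g_k$ and $g_k'$ agree on $V$ and that $g_k(o)>g_k'(o)$.

If $o\in S_k$, then $V\subseteq S_k\cap S_k'$. By Proposition~\ref{prop:feas}, agent $k$ receives all of $V$ with both reports, and $g_k(o)=1>g_k'(o)$. So assume that $o\notin S_k$. Then $S_k\subseteq V$ and $S_k\subseteq S_k'$.

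We first compare $h^r$ and $h'^{\,r}$, of depths $d$ and $d'$. Note that $\min(t,\rho-1)=\min(t',\rho-1)$. So there are three possibilities.
\begin{itemize}
\item $d=d'\le\rho-1$. The open objects are the same, and only $k$'s scores differ. Her scores on $V$ are unchanged, and her score for $o$, if it is open, is no higher after the misreport. For $r=0$ it is strictly lower.
\item $d\ge\rho$ and $d'\ge\rho-1$. She receives $V$ with both reports, and all of $o$ with the truth.
\item $d=\rho-1<d'$. She receives $V$ with both reports. The manipulated profile is $\rho$-disjoint and the true one is not. So $o$ is among the $\rho$ best objects of another agent, who receives it in $h'^{\,r}$.
\end{itemize}
Thus $h_k$ and $h_k'$ agree on $V$. Moreover $\delta_r=h^r_k(o)-h'^{\,r}_k(o)$ is nonnegative for all $r$, and $\delta_0>0$.

Next we compare the refunds. For $i\ne k$, row $k$ of $D^i$ is zero on the first $c-1$ objects of $k$'s report. It equals $(n-1)\Gamma_{s_i}$ on the $c$th object and is nonpositive elsewhere. The same holds for $D'^{\,i}$. So these refunds do not affect her shares of $V$. If $S_k=V$, she receives all of $V$ under both $g$ and $g'$. Otherwise $S_k'=S_k$ and $D'^{\,k}=D^k$. In both cases $g_k$ and $g_k'$ agree on $V$.

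Since $o\notin S_k'$ and $\Gamma_{s_k}\le\Gamma_{s_k'}$, we have $D^k_k(o)\ge D'^{\,k}_k(o)$. Since $o\in T_k$, we have $D^i_k(o)\ge0$ for $i\ne k$. Therefore
\begin{equation}\label{eq:gap}
g_k(o)-g_k'(o)\ \ge\ \sum_{r=0}^c w_r\delta_r-\sum_{i\ne k}D'^{\,i}_k(o).
\end{equation}
The right side is positive unless $o$ is the $c$th object of $\succ_k'$ and $s=\max_{i\ne k}s_i'$ is at least $1$. In this remaining case $\rho<c$, and the subtracted sum is at most $2(n-1)\Gamma_s\le2cW_s$.

We claim that $\delta_s\ge\kappa/2$. In the manipulated profile, some agent $i\ne k$ is pivotal with $s_i'=s$. So $t'\ge s$, and no object of $T_k'$ is among the $s$ best objects of another agent. In particular, $o$ is open in $h'^{\,s}$.
\begin{itemize}
\item If $\rho\le s$, the true profile is $\rho$-disjoint, because $V\cup\{o\}\subseteq T_k'$. Then $h^s_k(o)=1$, so $\delta_s\ge1/4\ge\kappa/2$.
\item If $\rho>s$, then $h^s$ and $h'^{\,s}$ both have depth $s$ and the same open objects. Among these, $o$ has rank $\rho-s$ in $\succ_k$ and rank $c-s=L_s$ in $\succ_k'$. So $\delta_s\ge\kappa(1-1/n)\ge\kappa/2$.
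\end{itemize}
By \eqref{eq:w}, $w_s\delta_s\ge w_s/(4nm)>2cW_s$. Hence the right side of \eqref{eq:gap} is positive in this case too.

\medskip\noindent\emph{Case 2: $\rho>c$.}
The two profiles have the same $t$, the same open objects in each $h^r$, and the same refunds. On the open objects, $h^r_k-h'^{\,r}_k=\kappa(1-1/n)(\beta_k-\beta_k')$. This vector has a nonnegative sum over every prefix of $\succ_k$. So $g_k\succsim_k^{\SD}g_k'$.

Let $X$ be the set of objects that are open in $h^c$. Under \OPS, each agent eats her own $t$ best objects until time $t$, and afterwards only $X$ is left. If $\succ_k$ and $\succ_k'$ order $X$ in the same way, \OPS{} gives the same result and we are done. Otherwise, consider the first position in which their restrictions to $X$ differ, and let $x$ be the object that $\succ_k$ has there.

Moving the other agents' $t$ best objects to the end of $k$'s two lists changes neither run of \OPS. So by Lemma~\ref{lem:ops}, \OPS{} gives her the same shares of all objects that she prefers to $x$, and at least as much of $x$ with the truth. Since $L_c=m$, the vector $h^c_k-h'^{\,c}_k$ has a positive sum over the prefix ending with $x$. Thus her truthful allocation under \PPS{} minus her manipulated one has a nonnegative sum over each prefix up to $x$, and a positive sum over the last of these. Its first nonzero entry is therefore positive.
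\end{proof}

\section{Conclusions}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & Uniform & \RP & \OPS & \MPS & \PPS\\
\midrule
ex post efficiency & $-$ & $+$ & $+$ & $-$ & $-$\\
unanimity & $-$ & $+$ & $+$ & $+$ & $+$\\
\midrule
\SD{} envy-freeness & $+$ & $-$ & $+$ & $+$ & $+$\\
\midrule
\DL-strategyproofness & $+$ & $+$ & $-$ & $-$ & $+$\\
weak \SD-strategyproofness & $+$ & $+$ & $-$ & $-$ & $+$\\
weak invariance & $+$ & $+$ & $+$ & $-$ & $+$\\
\bottomrule
\end{tabular}
\caption{Rules for multi-unit demands. A plus sign means that the property holds for all $n$ and $c$. The last three entries for \MPS{} are from Proposition~\ref{prop:mps}. The other entries for the first four rules are from \citet{Koji09} and \citet{Aziz14}, or follow from Lemmas~\ref{lem:dl} and~\ref{lem:ops}.}
\label{tab}
\end{table}

We have determined when an \SD{} envy-free and \DL-strategyproof rule can be ex post efficient: exactly when $c=1$ or $n=2$. For all $n$ and $c$, such a rule can be unanimous and arbitrarily close to an \SD-efficient rule. The two kinds of efficiency cannot be combined for $c\ge2$. By Theorem~\ref{th:far}, insisting on ex post efficiency forces a substantial loss of \SD-efficiency, even for two agents and even under weak \SD-strategyproofness.

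It remains open whether weak invariance can be removed from Theorem~\ref{th:main}. For $n\ge3$ and $c\ge2$, a rule that is ex post efficient, \SD{} envy-free and weakly \SD-strategyproof would have to let an agent's share of some object depend on how she ranks worse objects. It would therefore be manipulable by agents with lexicographic preferences. It would also have to stay more than $1/4$ away from \SD-efficiency at some profile.

\end{document}
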